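# THE PRICE OF SCALE EQUIVARIANCE IN MAGNITUDE-PRESERVING AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A homogeneous autoencoder (HAE) encodes observations of every magnitude with one angular map. For an $m$-dimensional manifold in $\mathbb R^D$, an injective encoder of this kind exists at every latent dimension $2m+2\le\ell<D$. We ask how stably it can be decoded, and how much is gained by relaxing homogeneity. Suppose that a standard autoencoder compresses the data stably to $m$ dimensions and that magnitudes range over $[1,R]$. Among magnitude-preserving autoencoders with scale-equivariance error at most $\varepsilon$, we show that the best product of encoder and decoder Lipschitz constants has worst-case order

$$\min\{\log R,\ 1/\varepsilon\}^{1/(\ell-2m-1)}.$$

The lower bound covers all nonlinear encoders and holds on one smooth manifold that is almost isometric to $\mathbb R^m$. A slowly drifting random projection attains it. Keeping the Lipschitz constants of an HAE bounded takes latent dimension of order $\min\{D,\log\log R\}$ in the worst case, even for a curve. For regularly varying data, we determine the worst-case rate at which the probability of a reconstruction failure decreases with the Lipschitz budget.

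## 1 INTRODUCTION

Rainfall fields, insurance losses and financial returns vary over several orders of magnitude, and the shape of a large event often differs from that of a small one. A latent representation of such data should keep track of magnitude. It should also be stable, since a model fitted in latent space is of little use if the decoder greatly amplifies its errors.

The Homogeneous Autoencoder of Anonymous (2026) meets the first requirement by construction. Its encoder satisfies $\|f(x)\|=\|x\|$ and $f(\lambda x)=\lambda f(x)$ for $\lambda>0$. That work proves that such an encoder can embed compact regions of an $m$-dimensional manifold when $2m+2\le\ell<D$. It also compares HAE with an encoder that preserves magnitude without being homogeneous. The two reconstruct about equally well and differ in their equivariance error, which suggests that homogeneity costs nothing.

There is a reason to expect a cost. A homogeneous encoder cannot adapt its angular map to the magnitude, so one map must separate the data in every decade, meaning every factor of ten in magnitude. Each decade may be easy to encode while their superposition is hard. An approximately equivariant encoder can change its angular map, but only slowly. How does the attainable stability depend on the number of decades and on the equivariance error?

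We answer this up to constant factors, throughout the range $2m+2\le\ell<D$ (§3). At $\ell=2m+2$, the condition number of the best HAE can grow in proportion to the number of decades, on data for which a standard autoencoder is almost an isometry. Further coordinates reduce the growth to a square root, a cube root and so on, but no $\ell<D$ removes it. An equivariance error of $\varepsilon$ has the same effect as limiting the data to $1/\varepsilon$ decades (Theorems 4 and 5). We then find the latent dimension needed for bounded conditioning (§4) and draw consequences for heavy-tailed data (§5).

## 2 PRELIMINARIES

**Setup and notation.** Magnitude is the Euclidean norm, $\theta(x):=x/\|x\|$ and $\lg:=\log_{10}$. We identify $\mathbb R^m$ with the span of the first $m$ basis vectors of $\mathbb R^D$ and write $[\cdot,\cdot]$ for concatenation. For $\mathcal M\subset\mathbb R^D$ and $R\in[10,\infty]$, put $\mathcal M_R:=\{x\in\mathcal M:1\le\|x\|\le R\}$.

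An autoencoder is a pair of maps $f:\mathbb R^D\to\mathbb R^\ell$ and $h:\mathbb R^\ell\to\mathbb R^D$. A map is *radius-preserving* if it preserves the norm of every input. An *HAE* is a pair of the form

$$f(x)=\|x\|\,e(\theta(x)),\qquad h(z)=\|z\|\,\tilde c\big(\theta(z),(1+\|z\|)^{-1}\big),\tag{2.1}$$

with continuous maps $e:\mathbb S^{D-1}\to\mathbb S^{\ell-1}$ and $\tilde c:\mathbb S^{\ell-1}\times[0,1]\to\mathbb S^{D-1}$.

**Definition 1 (Condition number and accuracy).** The *condition number* of an autoencoder is $\kappa(f,h):=\operatorname{Lip}(f)\operatorname{Lip}(h)$. The autoencoder is *$\delta$-accurate* on a set if $\|h(f(x))-x\|\le\delta\|x\|$ on that set.

**Definition 2 (Equivariance error).** The *equivariance error* of a radius-preserving encoder is

$$\sup_{x\ne0}\frac{\|f(10x)-10f(x)\|}{10\|x\|}.$$

This is the uniform version of the metric reported by Anonymous (2026). It vanishes for an HAE.

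**Definition 3 (Compressible data).** A set $\mathcal M$ is *$(m,L)$-compressible* if some $\phi:\mathcal M\to\mathbb R^m$ satisfies

$$L^{-1}\|x-y\|\le\|\phi(x)-\phi(y)\|\le\|x-y\|.$$

It has *bounded relative curvature* if $\mathcal M=\Phi(\mathbb R^m)$ for a smooth bi-Lipschitz map with $\Phi(0)=0$ and $\sup_u\|u\|\,\|\mathrm D^2\Phi(u)\|<\infty$.

A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun, 1934). Thus $\mathcal M$ is $(m,L)$-compressible precisely when a standard autoencoder with $m$ latent coordinates and condition number at most $L$ reconstructs it exactly.

## 3 CONDITIONING OF SCALE-EQUIVARIANT AUTOENCODERS

Fix $m\ge1$ and $2m+2\le\ell<D$. For $R\in[10,\infty]$ and $\varepsilon\in[0,1]$, write

$$d:=\ell-2m-1,\qquad T:=\min\{\lg R,\ 1/\varepsilon\}.$$

**Drifting projections.** The embedding of Anonymous (2026, Proposition 8) appends the radius to a linear projection and renormalises. We let the projection depend on the decade,

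$$f(x)=\|x\|\,\theta\big([\,W(\lg\|x\|)\,x,\ \|x\|\,]\big).\tag{3.1}$$

The speed of the matrix path $W$ bounds the equivariance error. A random path of speed at most $\varepsilon$ can forget its past within about $1/\varepsilon$ decades, so only that many decades interact.

**Theorem 4 (Upper bound, proof in Appendix A).** *Let $\mathcal M$ be $(m,L)$-compressible, $\delta>0$ and $T<\infty$. There is a radius-preserving autoencoder that has equivariance error at most $\varepsilon$, is $\delta$-accurate on $\mathcal M_R$ and satisfies*

$$\kappa(f,h)\le C\,T^{1/d},$$

*where $C$ depends only on $D$, $L$ and $\delta$. If $T=\lg R$, it can be taken to be an HAE. If $\mathcal M$ has bounded relative curvature, the same holds for $\delta=0$, with $C$ depending on $\mathcal M$ but not on $R$ or $\varepsilon$.*

**An almost flat obstruction.** No encoder improves on (3.1) by more than a constant factor in the worst case, however expressive its angular network.

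**Theorem 5 (Lower bound, proof in Appendix B).** *For every $L>1$ there are an $(m,L)$-compressible manifold $\mathcal M$ of bounded relative curvature and constants $c,\delta_0>0$ with the following property. For all $R$ and $\varepsilon$, if $f$ is radius-preserving with equivariance error at most $\varepsilon$ and $(f,h)$ is $\delta_0$-accurate on $\mathcal M_R$, then*

$$\kappa(f,h)\ge c\,T^{1/d}.$$

*The decoder is unrestricted.*

In particular, accurate reconstruction of the whole unbounded manifold forces $\varepsilon\,\kappa^{\ell-2m-1}\ge c^{d}$. Its exact reconstruction is possible with this product bounded, for every $\varepsilon\in(0,1]$.

The manifold is a plane with one small deformation in each decade. Each deformation passes through two $m$-dimensional pieces of a fixed simplicial complex of directions. The complex cannot be embedded in the latent sphere, and about $q^d$ decades suffice to present all its relevant pairs of points at resolution $1/q$. This handles homogeneous encoders.

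A drifting encoder might separate each pair during the decade in which that pair appears. Bounding its total drift over all $q^d$ decades would give only the exponent $1/(d+1)$ in $1/\varepsilon$. To obtain $1/d$, we order the deformations so that the time at which a pair appears is nearly a continuous function of the pair. A topological argument then finds a pair that collides at its own scheduled time (Lemma B.1).

## 4 LATENT DIMENSION UNDER BOUNDED CONDITIONING

The constants in §3 depend on the dimensions. If the condition number is fixed and the latent dimension is allowed to grow, there are bounds with no dependence on $D$.

**Proposition 6 (Latent dimension and dynamic range, proof in Appendix C).** *Let $1\le m<D$, $0<\delta<1$ and $10\le R<\infty$.*

*(a) There is an absolute constant $C$ such that, if $\mathcal M$ is $(m,L)$-compressible and*

$$C\big(m\ln(2L/\delta)+\ln\ln R\big)\le\ell<D,$$

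*then some HAE with condition number at most $16$ is $\delta$-accurate on $\mathcal M_R$.*

*(b) For $1\le\ell<D$ and $0<\eta\le1$ there is a smooth $(m,(1+\eta)^2)$-compressible manifold, independent of $R$ and $\delta$, with the following property. If $f$ is positively homogeneous of degree one, $(f,h)$ is $\delta$-accurate on $\mathcal M_R$ and $\kappa\ge\max\{1,\kappa(f,h)\}$, then*

$$\ln R\le\frac8\eta\Big(\frac{6\kappa}{1-\delta}\Big)^{\ell+1}.$$

The identity is an HAE at $\ell=D$. Hence, for fixed $m$, $L>1$, $\delta$ and $\kappa\ge16$, the worst-case latent dimension has order $\min\{D,\ln\ln R\}$. Part (b) does not assume radius preservation, so it applies to bias-free ReLU encoders. Taking $m=1$ and $\ell=D-1$ gives an almost isometric copy of a line from which no Lipschitz autoencoder with homogeneous encoder can remove even one coordinate, at any relative tolerance below one.

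## 5 CONSEQUENCES FOR THE MODELLING OF EXTREMES

**Probability of a reconstruction failure.** A heavy-tailed observation has no largest magnitude, but remote decades are rarely visited. For a random vector $X$, define

$$p_\delta(\kappa):=\inf\ \mathbb P\big(\|h(f(X))-X\|>\delta\|X\|\big),$$

where the infimum is over HAEs with latent dimension $\ell$ and condition number at most $\kappa$. Regular variation has its usual multivariate meaning (Resnick, 2007).

**Corollary 7 (Failure probability, proof in Appendix D).** *Let $2m+2\le\ell<D$, $L>1$ and $\alpha>0$. Suppose that $X$ is regularly varying with index $\alpha$, satisfies $\|X\|\ge1$ and takes values in an $(m,L)$-compressible set. For every $\delta>0$ there is $c>0$ such that, for all large $\kappa$,*

$$p_\delta(\kappa)\le\exp(-c\,\kappa^{\ell-2m-1}).$$

*For some such $X$ and some $\delta,C>0$, we have $p_\delta(\kappa)\ge\exp(-C\kappa^{\ell-2m-1})$ for every $\kappa\ge1$.*

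**Preservation of radial–angular independence.** Anonymous (2026, Proposition 11) shows that a measurable radius-preserving encoder preserves independence of radius and direction above a threshold $u$, for every input law, if and only if $f(x)=\|x\|e(\theta(x))$ for $\|x\|>u$ and some measurable $e$. The cost found above therefore applies to every architecture offering this guarantee.

**Corollary 8 (Cost of preserving independence, proof in Appendix D).** *Take $\mathcal M$ and $\delta_0$ from Theorem 5 and fix $u>0$. There is $c>0$ such that, for all large $R$, every autoencoder that is $\delta_0$-accurate on $\mathcal M_R$ and whose encoder has this preservation property satisfies $\kappa(f,h)\ge c(\lg R)^{1/d}$.*

## 6 RELATED WORK

**Homogeneous and stable autoencoders.** The closest result is the existence theorem of Anonymous (2026), which gives no bound on conditioning. Bamberger et al. (2025) study approximation and recovery by homogeneous networks. Lipschitz encoder–decoder pairs underlie the stable manifold widths of Cohen et al. (2022), and Proposition 6(a) adapts their combination of the Johnson–Lindenstrauss and Kirszbraun theorems. Zhan et al. (2026) encourage bi-Lipschitz encoders through regularisation. Petrache & Trivedi (2023) analyse approximate equivariance in terms of approximation and generalisation error.

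**Distortion of embeddings.** Random projections embed manifolds stably (Baraniuk & Wakin, 2009), and Iwen et al. (2021) give dimension lower bounds for nonlinear embeddings with distortion near one. Our closest methodological predecessor is Matoušek (1990), who combines random projections with van Kampen–Flores obstructions to bound the distortion of finite metric spaces in a fixed dimension. Lower bounds for unconstrained embeddings cannot detect the effect studied here, since our data embed almost isometrically in $\mathbb R^m$. The new steps are the distribution of an obstruction across decades and its scheduling against a drifting encoder.

**Tools.** Lemma B.1 adds a time parameter to Flores's proof of non-embeddability (see Matoušek, 2003). The deformations in Lemma B.2 are the slow twists and slides of Damelin & Fefferman (2014). Lemma A.2 is an extension result of the type treated by Lang & Schlichenmaier (2005), and we prove it directly by the colouring argument of Donaldson (1996). The local lemma has been used for metric embeddings by Naor & Neiman (2012), among others.

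## 7 DISCUSSION

Scale equivariance has a cost in stability, which depends on how many decades must share an angular map. The cost grows slowly, in agreement with the favourable experiments reported for HAE. It can be reduced by adding latent coordinates or by tolerating equivariance error, and Theorems 4 and 5 give the sharp rate for both.

**Limitations.** The lower bounds concern data whose shape keeps changing with magnitude. For a cone, every decade has the same secant directions, and the proof of Theorem 4 gives a bound independent of $R$. The constants in §3 are not optimised, and $\delta_0$ is small when $L$ is near one. Lipschitz constants and equivariance errors are suprema over the input space, whereas experiments usually report test averages. We do not address training.

**Outlook.** It remains to determine the dependence on $\delta$ for data without a curvature bound, and the rate for manifolds whose shape changes randomly from one decade to the next.

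## A THE UPPER BOUND

Recall that $d=\ell-2m-1\ge1$. Unnumbered constants may change between occurrences and never depend on $R$ or $\varepsilon$. We use the Euclidean inequality

$$\|\theta(a)-\theta(b)\|\le\frac{2\|a-b\|}{\|a\|+\|b\|}.\tag{A.1}$$

If $\mathcal M$ is $(m,L)$-compressible, then $\phi(\mathcal M\cap\bar B(0,\rho))$ lies in a ball of radius $\rho$, by Kirszbraun's theorem. Covering that ball by balls of radius $s\rho/(2L)$ shows that, for $0<s\le1$,

$$\mathcal M\cap\bar B(0,\rho)\text{ is a union of at most }(5L/s)^m\text{ sets of diameter at most }s\rho.\tag{A.2}$$

### A.1 Secants in one decade

For $0\le\gamma\le1$ and an integer $i\ge0$, let $\mathcal S_i$ be the set of points $(\lg\|x\|,\theta(x-y))$ with

$$x,y\in\mathcal M,\qquad 10^i\le\|x\|\le10^{i+1},\qquad\|y\|\le\|x\|,\qquad\|x-y\|>\gamma\|x\|.$$

Distance on $\mathcal S_i$ is the larger of the distances between the two components.

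**Lemma A.1 (Covering the secants).** *If $\gamma>0$, then $\mathcal S_i$ contains an $s$-net of at most $Bs^{-2m}$ points for every $s\in(0,1]$, with $B$ depending only on $m$, $L$ and $\gamma$. If $\mathcal M$ has bounded relative curvature, this also holds for $\gamma=0$, with $B$ independent of $i$.*

*Proof.* By (A.2), cover $\mathcal M\cap\bar B(0,10^{i+1})$ by at most $(100L/(\gamma s))^m$ sets of diameter at most $\gamma s10^i/2$. By (A.1), two admissible pairs in the same product of covering sets give points of $\mathcal S_i$ within distance $s$. Choose one admissible pair from each product that contains one.

For the second statement, write $x=\Phi(u)$ and $y=\Phi(u')$. Since $\Phi$ is bi-Lipschitz and $\Phi(0)=0$, the first statement with a small fixed $\gamma$ covers all pairs with $\|u-u'\|>\|u\|/2$. For the remaining pairs write $u=10^i\bar u$ and $u'=u-a\|u\|\omega$. Here $\bar u$ lies in a fixed compact annulus, $a\in(0,1/2]$ and $\omega\in\mathbb S^{m-1}$. Then

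$$\theta(x-y)=\theta\Big(\int_0^1\mathrm D\Phi\big(u-ta\|u\|\omega\big)\,\omega\,dt\Big).$$

The integral has norm at least the lower Lipschitz constant of $\Phi$. The curvature bound makes it a Lipschitz function of $(\bar u,a,\omega)$, uniformly in $i$, and $\lg\|x\|$ is uniformly Lipschitz in $\bar u$. The parameter set is covered by $Cs^{-m}\cdot s^{-1}\cdot s^{-(m-1)}=Cs^{-2m}$ sets of diameter $s$, which gives the net. □

### A.2 Radius-preserving decoders

Let $Z:=\mathbb S^{\ell-1}\times\mathbb R\subset\mathbb R^{\ell+1}$.

**Lemma A.2 (Extension into the sphere).** *If $\ell<D$ and $K\ge1$, every $K$-Lipschitz map from a subset of $Z$ to $\mathbb S^{D-1}$ extends to a $CK$-Lipschitz map $Z\to\mathbb S^{D-1}$, where $C$ depends only on $D$.*

*Proof.* Take a $K$-Lipschitz extension $F_0:Z\to\mathbb R^D$ and put $\varrho:=1/(8K)$. Choose a maximal $\varrho$-separated set of centres in $\{\|F_0\|\le1/2\}$. On the balls of radius $2\varrho$ about them, $\|F_0\|\le3/4$, so these balls avoid the original subset. Colour the centres with $N=N(\ell)$ colours so that centres of one colour are more than $4\varrho$ apart. For each centre $z$, take an $8K$-Lipschitz function $\beta_z:Z\to[0,1]$ equal to one on $B(z,\varrho)$ and zero outside $B(z,2\varrho)$.

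Starting from $a_0=1/2$, we construct constants $0<a_j\le a_{j-1}/4$ and maps

$$F_j=F_{j-1}+\sum_{z\text{ of colour }j}\beta_zv_z,\qquad\|v_z\|\le a_{j-1}/4,$$

such that $\|F_j\|\ge a_j$ on the balls $B(z,\varrho)$ of colour $j$. Step $j$ adds at most $4Ka_{j-1}$ to the Lipschitz constant, so all the maps are $4K$-Lipschitz.

For $0<a\le1$, the set $Z\cap B(z,\varrho)$ is covered by $Ca^{-\ell}$ balls of radius $a\varrho$. The $a$-neighbourhood of its image under $F_{j-1}$ therefore has volume at most $Ca^{D-\ell}$. Choose $a_j\le a_{j-1}/4$ so that this volume is smaller than that of $B(0,a_{j-1}/4)\subset\mathbb R^D$. Then choose $-v_z$ in that ball and outside the neighbourhood. This completes step $j$, with $a_j$ independent of $K$ and of the given map.

The steps after $j$ change the map by at most $a_j/3$. Outside the balls $B(z,\varrho)$ we have $\|F_0\|>a_0$. Hence $\|F_N\|\ge2a_N/3$ everywhere, and $\theta\circ F_N$ is the required extension. □

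**Lemma A.3 (From separation to reconstruction).** *Let $J:\mathbb R^D\to\mathbb R^{\ell-1}$ be $2$-Lipschitz with $\|J(x)\|\le\|x\|$. Put $G(x):=[J(x),\|x\|]$ and $f(x):=\|x\|\theta(G(x))$. Suppose that $K\ge1$, $\gamma\ge0$ and*

$$\|x-y\|\le K\|G(x)-G(y)\|+\gamma\|x\|\qquad\text{for }x,y\in\mathcal M_R,\ \|y\|\le\|x\|.\tag{A.3}$$

*Then some radius-preserving $h$ makes $(f,h)$ $C_0\gamma$-accurate on $\mathcal M_R$ with $\kappa(f,h)\le C_0K$, where $C_0$ depends only on $D$. For finite $R$, the decoder has the form (2.1).*

*Proof.* The map $y\mapsto y_\ell\,\theta(y)$ is $2$-Lipschitz and $G$ is $\sqrt5$-Lipschitz, so $\operatorname{Lip}(f)\le5$.

Write $\omega(x):=\theta(G(x))$ and $\zeta(x):=(\omega(x),\ln\|x\|)\in Z$. We have $G(x)=\|x\|\,\omega(x)/\omega_\ell(x)$ and $\omega_\ell(x)\ge1/\sqrt2$. For $\|y\|\le\|x\|$, the inequality $1-\|y\|/\|x\|\le\ln(\|x\|/\|y\|)$ therefore gives

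$$\|G(x)-G(y)\|\le C\|x\|\,\|\zeta(x)-\zeta(y)\|.$$

Together with (A.1) and (A.3), this yields, for some $K_1=CK\ge1$,

$$\|\theta(x)-\theta(y)\|\le K_1\|\zeta(x)-\zeta(y)\|+2\gamma\qquad(x,y\in\mathcal M_R).$$

Choose a maximal subset of $\mathcal M_R$ whose images under $\zeta$ are $\gamma/K_1$-separated, taking all of $\mathcal M_R$ if $\gamma=0$. On this subset, $\zeta(x)\mapsto\theta(x)$ is well defined and $3K_1$-Lipschitz. Extend it to $F:Z\to\mathbb S^{D-1}$ by Lemma A.2. Every $\zeta(x)$ with $x\in\mathcal M_R$ is within $\gamma/K_1$ of a chosen image, so $\|F(\zeta(x))-\theta(x)\|\le C\gamma$.

Set $h(z):=\|z\|F(\theta(z),t(z))$, where $t(z)$ is $\ln\|z\|$ clipped to $[0,\ln R]$. Then $\operatorname{Lip}(h)\le1+\operatorname{Lip}(F)\le CK$, and the accuracy bound follows. For finite $R$, the decoded direction is constant along each ray for small radii and for large radii, so $h$ has the form (2.1). □

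### A.3 Proof of Theorem 4

Put $\gamma:=\min\{1,\delta/C_0\}$. Let $W_n$, $n\in\mathbb Z$, be independent $(\ell-1)\times D$ matrices with independent entries uniform on $[-1/D,1/D]$. Their operator norms are at most one. Define a path $W$ as follows.

- If $T=\lg R$, put $\tau:=\lceil T\rceil$ and $W(t):=W_0$.
- Otherwise put $\tau:=\lceil2/\varepsilon\rceil$, set $W(n\tau):=W_n$ and interpolate linearly.

In both cases $\tau\le3T$, $\|W(t)\|\le1$ and $W$ is $\varepsilon$-Lipschitz.

Fix $t$ and a unit vector $v$. Some coordinate of $v$ has modulus at least $D^{-1/2}$, and some $W_n$ has weight at least $1/2$ in $W(t)$. Condition on everything except the corresponding column of that matrix. The coordinates of $W(t)v$ are then independent and uniform on intervals of length at least $D^{-3/2}$. Thus

$$\mathbb P\big(\|W(t)v\|<3s\big)\le(6D^{3/2}s)^{\ell-1}.$$

Fix the $s$-nets of Lemma A.1. For $n\ge0$, let $E_n$ be the event that $\|W(t)v\|<3s$ at a net point $(t,v)$ of some $\mathcal S_i$ with $n\tau\le i<(n+1)\tau$. Then $\mathbb P(E_n)\le C\tau s^d$. Choose $s=c\tau^{-1/d}\le1$ so that this is at most $1/9$.

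In the first case it suffices to avoid $E_0$. In the second, $E_n$ depends only on $W_n$ and $W_{n+1}$. The local lemma states that finitely many events can all be avoided if each has probability at most $p$, each is independent of the family of all but $k$ others, and $\exp(1)\,p\,(k+1)\le1$ (Alon & Spencer, 2016, Chapter 5). It applies with $p=1/9$ and $k=2$. The complement of each $E_n$ is closed in the compact space of matrix sequences, so one sequence avoids every $E_n$.

Fix such a choice. Since $\|W(t)v-W(t')v'\|\le|t-t'|+\|v-v'\|$, we have $\|W(t)v\|\ge s$ on all the relevant sets $\mathcal S_i$. The map $J(x):=W(\lg\|x\|)x$ is $2$-Lipschitz and satisfies $\|J(x)\|\le\|x\|$. If $x,y\in\mathcal M_R$, $\|y\|\le\|x\|$ and $\|x-y\|>\gamma\|x\|$, then

$$\begin{aligned}s\|x-y\|&\le\|W(\lg\|x\|)(x-y)\|\\&\le\|J(x)-J(y)\|+\|y\|\lg(\|x\|/\|y\|)\\&\le\|J(x)-J(y)\|+\|x\|-\|y\|\ \le\ \sqrt2\,\|G(x)-G(y)\|.\end{aligned}$$

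So (A.3) holds with $K=\sqrt2/s\le CT^{1/d}$, and Lemma A.3 supplies the decoder for the encoder (3.1). By (A.1), its equivariance error at $x=10^t\xi$, where $\|\xi\|=1$, is

$$\big\|\theta([W(t+1)\xi,1])-\theta([W(t)\xi,1])\big\|\le\varepsilon.$$

In the first case $W$ is constant and $R$ is finite, so the pair is an HAE. □

## B THE LOWER BOUND

### B.1 A collision at a scheduled time

Put $n:=\lfloor\ell/2\rfloor\ge m+1$. Take disjoint vertex sets $V_0,\dots,V_n$, each with three elements, except that $V_0$ has one element when $\ell$ is even. Let $\Sigma$ be their join. It consists of the probability vectors on $\bigcup_jV_j$ with at most one nonzero entry in each $V_j$. Write $p_j$ for the mass of $p$ in $V_j$.

**Lemma B.1 (Scheduled collision).** *For every continuous $g:\Sigma\times[0,1]\to\mathbb S^{\ell-1}$ there are $p,p'\in\Sigma$ with disjoint supports such that*

$$g(p,s)=g(p',s)\qquad\text{at }s=\tfrac12(p_0+p_0').$$

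*Proof.* For a three-element set $V_j$, consider the plane of vectors $w\in\mathbb R^{V_j}$ with zero sum. On it define $A_j(w):=(w-\operatorname{median}(w)\mathbf 1)_+$, the positive part being taken coordinatewise. For a one-element set use $A_0(w):=w_+$ on $\mathbb R$. In either case $A_j(w)$ has at most one nonzero entry. The vectors $A_j(w)$ and $A_j(-w)$ have disjoint supports and both vanish only when $w=0$.

The product of these domains has dimension $\ell+1$. For $w$ in its unit sphere, put

$$a:=(A_j(w_j))_j,\qquad a':=(A_j(-w_j))_j,\qquad s(w):=\frac{a_0+a'_0}{\|a\|_1+\|a'\|_1},$$

where $a_0$ and $a_0'$ again denote masses in $V_0$. The function $s$ is continuous and even. Consider

$$w\longmapsto\|a\|_1\,g\big(a/\|a\|_1,\,s(w)\big)-\|a'\|_1\,g\big(a'/\|a'\|_1,\,s(w)\big),$$

reading a term as zero when its coefficient vanishes. This is a continuous odd map $\mathbb S^\ell\to\mathbb R^\ell$, so it has a zero by the Borsuk–Ulam theorem. As $g$ has unit norm, $\|a\|_1=\|a'\|_1>0$ at that zero. Take $p=a/\|a\|_1$ and $p'=a'/\|a'\|_1$. □

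Call two faces $(\sigma,\sigma')$ *opposite* if they are disjoint, each has one vertex from every three-element $V_j$, and $\sigma$ contains the single vertex of $V_0$ when $\ell$ is even. Opposite faces have $\ell+1$ vertices in total. Any two points with disjoint supports lie, in some order, in opposite faces.

### B.2 Passing a plane through two discs

A *$\Lambda$-diffeomorphism* is a smooth diffeomorphism of $\mathbb R^D$ that is $\Lambda$-Lipschitz and has a $\Lambda$-Lipschitz inverse.

**Lemma B.2 (Two prescribed discs).** *Given $\eta,b\in(0,1]$, there are $\varrho>0$, $Q\ge1$ and $B<\infty$ with the following property. Let $x,x'$ lie in the closed unit ball with $\|x-x'\|\ge b$, and let $P\ni x$ and $P'\ni x'$ be affine $m$-planes. There is a $(1+\eta)^3$-diffeomorphism $\Psi$, equal to the identity outside $B(0,Q)$ and with $\|\mathrm D^2\Psi\|\le B$, such that*

$$\Psi(\mathbb R^m)\supset\big(P\cap B(x,\varrho)\big)\cup\big(P'\cap B(x',\varrho)\big).$$

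*Proof.* Choose $Q_0>1$ and a smooth $\chi:\mathbb R\to[0,1]$ that is one on $(-\infty,0]$, is zero on $[\ln Q_0,\infty)$ and has $|\chi'|\le\eta/\pi$. Every rotation is $\exp S$ for a skew matrix with $\|S\|\le\pi$. The *twist*

$$y\longmapsto\exp\big(\chi(\ln\|y\|)S\big)y$$

equals that rotation on the unit ball and the identity outside $B(0,Q_0)$. Its derivative has norm at most $1+\eta$, and its inverse is the twist for $-S$.

First apply a twist, dilated by three, whose rotation sends the first basis vector $\mathbf e_1$ to $\theta(x'-x)$. Next apply $y\mapsto y+\beta(y)x$, where $\beta$ is a fixed smooth compactly supported function that is one on $B(0,3)$ and has $\|\nabla\beta\|\le\eta/2$. Both are $(1+\eta)$-diffeomorphisms. The image of $\mathbb R^m$ now contains $P_0\cap B(x,3)$ for an affine $m$-plane $P_0$ through $x$ and $x'$.

Finally apply twists centred at $x$ and $x'$, dilated by $\varrho:=b/(3Q_0)$, whose rotations carry $P_0$ to $P$ and to $P'$. Their supports are disjoint, so together they form one $(1+\eta)$-diffeomorphism. All cutoffs and dilations are fixed, which gives uniform bounds on the support and on the second derivatives. □

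### B.3 The manifold

Choose $\eta\in(0,1]$ with $(1+\eta)^8\le L$.

**Placing the complex on the sphere.** Since $D-1\ge\ell$, we can place the vertices of $\Sigma$ in the unit ball of $\mathbf e_1^\perp$ so that any $\ell+1$ of them are affinely independent. Let $\Pi:\Sigma\to\mathbf e_1^\perp$ be the resulting linear map. The images of opposite faces are disjoint, hence at distance at least some $b\in(0,1]$. Take $\varrho$ and $Q$ from Lemma B.2.

Let $\beta$ be a smooth function that is one on the closed unit ball and is supported in $B(0,2)$. For $y=(y_1,\bar y)$ define

$$H(y):=y+\beta\big((y-\mathbf e_1)/a\big)\Big(\sqrt{1-\|\bar y\|^2}-1\Big)\mathbf e_1,$$

with $H(y)=y$ outside $B(\mathbf e_1,2a)$. We have $\|\mathrm DH-I\|=O(a)$. Fix $a<1/8$ so small that $H$ is a $(1+\eta)$-diffeomorphism. It sends $\{y_1=1\}\cap\bar B(\mathbf e_1,a)$ into the unit sphere.

The similarity $S(y):=\mathbf e_1+ay/Q$ preserves $\mathbb R^m$. Put

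$$\iota:=H\circ S\circ\Pi:\Sigma\to\mathbb S^{D-1}.$$

This map is $1$-Lipschitz for the norm $\|\cdot\|_1$ on $\Sigma$. The images of opposite faces are at distance at least some $b_0\in(0,1/2]$. Set $\delta_0:=b_0/4$.

**Cells and stages.** Let $q$ be a power of two. A *cell* of one of a pair of opposite faces is a nonempty subset obtained by fixing the masses $p_0,\dots,p_{n-m-1}$ at multiples of $1/q$. The other $m+1$ masses have a fixed sum, so each cell lies in an affine $m$-plane.

A pair of cells in $(\sigma,\sigma')$ is specified by $d$ integers between $0$ and $q$. Indeed, there are $2(n-m)=d$ of them when $\ell$ is odd. When $\ell$ is even, $p'_0=0$ and there are $2(n-m)-1=d$. Define the *stage* of the pair to be

$$k:=q(p_0+p'_0)\in\{0,\dots,2q\}.$$

For each pair of opposite faces, at most $(q+1)^{d-1}$ pairs of cells have a given stage.

Cut each cell into *pieces* whose images under $\Pi$ have diameter less than $\varrho$. The number of pieces per cell can be bounded independently of $q$. Taking all opposite faces together, each stage has at most $N_q:=C_1q^{d-1}$ pairs of pieces, for a fixed integer $C_1\ge1$.

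**Assigning decades.** Put $i_1:=1$ and $i_{2q}:=i_q+(2q+1)N_q$. Summing a geometric series gives

$$i_{2q}\le7C_1q^d.\tag{B.1}$$

Assign the pairs of pieces of resolution $q$ and stage $k$ to distinct integers in $[\,i_q+kN_q,\ i_q+(k+1)N_q)$.

For the pair assigned to $i$, Lemma B.2 gives $\Psi$ such that $\Psi(\mathbb R^m)$ contains the images of both pieces under $\Pi$. Put $\Phi_i:=H\circ S\circ\Psi\circ S^{-1}$, and let $\Phi_i$ be the identity if no pair is assigned to $i$. Each $\Phi_i$ is a $(1+\eta)^4$-diffeomorphism supported in $B(\mathbf e_1,1/4)$, and their second derivatives are uniformly bounded.

The balls $B(10^i\mathbf e_1,10^i/4)$, $i\ge1$, are disjoint. Define $\Phi(y):=10^i\Phi_i(10^{-i}y)$ on the $i$th ball and $\Phi(y):=y$ elsewhere. The derivative bounds show that $\Phi$ is a $(1+\eta)^4$-diffeomorphism with $\sup_y\|y\|\,\|\mathrm D^2\Phi(y)\|<\infty$. Hence

$$\mathcal M:=\Phi(\mathbb R^m)$$

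is $(m,L)$-compressible and has bounded relative curvature. It contains $10^i\iota(p)$ whenever $p$ belongs to either piece assigned to $i$.

### B.4 The estimate at one resolution

**Lemma B.3 (Conditioning at resolution $q$).** *There is $c_1>0$ such that the following holds for every power of two $q$. Let $f$ be radius-preserving, with*

$$\|f(10x)-10f(x)\|\le10\,q^{-d}\|x\|\qquad\text{whenever }\|x\|\ge10^{i_q}.$$

*If $\lg R\ge i_{2q}$ and $(f,h)$ is $\delta_0$-accurate on $\mathcal M_R$, then $\kappa(f,h)\ge c_1q$.*

*Proof.* We may assume that both maps are Lipschitz. Radius preservation gives $\operatorname{Lip}(f)\ge1$. For integers $i\ge i_q$, set

$$g_i(p):=10^{-i}f(10^i\iota(p))\in\mathbb S^{\ell-1}.$$

Consecutive maps differ by at most $q^{-d}\le1$. Define $g_t$ for real $t\ge i_q$ by interpolation along shortest great-circle arcs. Lemma B.1, applied to $(p,s)\mapsto g_{i_q+2qN_qs}(p)$, gives points $p,p'$ in opposite faces such that

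$$g_t(p)=g_t(p')\qquad\text{at }t=i_q+q(p_0+p'_0)N_q.$$

For each of the two points, round the first $n-m$ masses down to multiples of $1/q$. Move the removed mass to the vertex of its face in $V_n$. The resulting points $\hat p,\hat p'$ lie in a pair of cells, and each has moved by at most $\ell/q$ in $\|\cdot\|_1$. The stage $k$ of this pair satisfies $k\le q(p_0+p'_0)<k+2$.

Let $i$ be the integer assigned to a pair of pieces containing $\hat p$ and $\hat p'$. Both $i$ and $t$ lie in $[\,i_q+kN_q,\ i_q+(k+2)N_q)$. Therefore $g_i$ and $g_t$ differ everywhere by at most $2N_qq^{-d}=2C_1/q$. It follows that

$$\|g_i(\hat p)-g_i(\hat p')\|\le\frac{2\ell\operatorname{Lip}(f)}q+\frac{4C_1}q\le\frac{(2\ell+4C_1)\operatorname{Lip}(f)}q.$$

The points $x=10^i\iota(\hat p)$ and $x'=10^i\iota(\hat p')$ belong to $\mathcal M_R$. They have norm $10^i$ and are at least $10^ib_0$ apart. Accuracy now gives

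$$\frac{b_0}2=b_0-2\delta_0\le10^{-i}\|h(f(x))-h(f(x'))\|\le\frac{(2\ell+4C_1)\,\kappa(f,h)}q.\qquad\square$$

### B.5 Proof of Theorem 5

Suppose that $7C_1\le T<\infty$, and let $q$ be the largest power of two with $7C_1q^d\le T$. Then $\varepsilon\le q^{-d}$, and $i_{2q}\le\lg R$ by (B.1). Lemma B.3 gives

$$\kappa(f,h)\ge c_1q\ge\frac{c_1}2\Big(\frac T{7C_1}\Big)^{1/d}.$$

If $T=\infty$, the lemma applies to every $q$. If $T<7C_1$, accuracy at the data points $-\mathbf e_1$ and $-10\mathbf e_1$ gives $\kappa(f,h)\ge(9-11\delta_0)/9\ge1/2$, which suffices after decreasing $c$. □

## C LATENT DIMENSION UNDER BOUNDED CONDITIONING

*Proof of Proposition 6(a).* Applying (A.1) and (A.2) in each decade gives a $\delta/17$-net $\mathcal N\subset\theta(\mathcal M_R)$ with at most $\lceil\lg R\rceil(850L/\delta)^m$ points. By the lemma of Johnson & Lindenstrauss (1984), any $N$ Euclidean points embed with distortion two in dimension $O(\ln N)$. For a large absolute constant $C$, there is therefore a map $E:\mathcal N\cup\{0\}\to\mathbb R^{\ell-1}$ that fixes zero and multiplies distances by factors in $[1/2,1]$. Extend it to a $1$-Lipschitz map on $\mathbb R^D$.

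Inverse stereographic projection $\mathsf s$ satisfies

$$\|\mathsf s(y)-\mathsf s(y')\|=\frac{2\|y-y'\|}{\sqrt{(1+\|y\|^2)(1+\|y'\|^2)}}.$$

Since $\|E\|\le1$ on the unit sphere, $e:=\mathsf s\circ E$ is $2$-Lipschitz and its inverse on $e(\mathcal N)$ is $2$-Lipschitz.

A cap $\{\langle\cdot,\xi\rangle>1/2\}$ of $\mathbb S^{D-1}$ has normalised measure at most $\exp(-D/8)$ (Ball, 1997, Lemma 2.2). For large $C$ we have $|\mathcal N|<\exp(D/8)$, so some unit vector $v$ satisfies $\langle v,\xi\rangle\le1/2$ for all $\xi\in\mathcal N$. Stereographic projection from $v$ sends $\mathcal N$ into the ball of radius $\sqrt3$ and is $2$-Lipschitz on $\mathcal N$. Compose it with the inverse of $e|_{\mathcal N}$, extend by Kirszbraun's theorem and project back to the sphere. This gives an $8$-Lipschitz map $\tilde e:\mathbb S^{\ell-1}\to\mathbb S^{D-1}$ with $\tilde e(e(\xi))=\xi$ on $\mathcal N$.

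Take the homogeneous extensions of $e$ and $\tilde e$. Their derivatives preserve the orthogonal splitting into radial and tangential directions, so their Lipschitz constants are at most $2$ and $8$. The relative error on $\mathcal M_R$ is at most $(16+1)\delta/17=\delta$. □

*Proof of Proposition 6(b).* For each $j\ge1$, choose a $2^{-j}$-net of $\mathbb S^\ell\subset\mathbb S^{D-1}$ with at most $(3\cdot2^j)^{\ell+1}$ points. Take a smooth path $O:\mathbb R\to SO(D)$, equal to the identity for $t\le0$ and with $\|O'\|\le\eta$, such that $O(t)\mathbf e_1$ visits these nets in order. Each move is a plane rotation through at most $\pi$ and can be made in time $4/\eta$. The $j$th net is therefore completed by time

$$t_j:=(8/\eta)(3\cdot2^j)^{\ell+1}.$$

As in Lemma B.2, $y\mapsto O(\ln\|y\|)y$ is a $(1+\eta)$-diffeomorphism. Let $\mathcal M$ be the image of $\mathbb R^m$.

Let $j$ be least with $2^j>\kappa/(1-\delta)$, and suppose that $\ln R\ge t_j$. The Borsuk–Ulam theorem gives $\xi\in\mathbb S^\ell$ with $f(\xi)=f(-\xi)$. There are a net point $\xi'$ within $2^{-j}$ of $\xi$ and a radius $\rho\in[1,R]$ such that $\pm\rho\xi'\in\mathcal M$. Accuracy and homogeneity give

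$$2\rho(1-\delta)\le\|h(f(\rho\xi'))-h(f(-\rho\xi'))\|\le2\rho\,\kappa\,2^{-j},$$

contradicting the choice of $j$. Hence $\ln R<t_j$, and $2^j\le2\kappa/(1-\delta)$ finishes the proof. □

## D CONSEQUENCES FOR THE MODELLING OF EXTREMES

*Proof of Corollary 7.* For large $\kappa$, Theorem 4 gives an HAE with condition number at most $\kappa$ that is $\delta$-accurate up to the radius $R$ defined by $\lg R=(\kappa/C)^d$. Its failure probability is at most $\mathbb P(\|X\|>R)$. By regular variation, this is at most $R^{-\alpha/2}$ for large $R$.

For the lower bound, take $\Phi$ from Appendix B.3 and put $X:=\Phi(U)$. Here $U$ takes values in $\{u\in\mathbb R^m:\|u\|\ge1\}$ and has density proportional to

$$\|u\|^{-m-\alpha}\quad\text{if }u_1<0,\qquad\qquad\frac{\|u\|^{-m-\alpha}}{1+\ln\|u\|}\quad\text{if }u_1\ge0.$$

The map $\Phi$ fixes the unit ball pointwise, so $\|X\|\ge1$. On $\{U_1<0\}$ we have $X=U$, with Pareto radius and independent direction. The remaining part satisfies $\mathbb P(\|X\|>t,\ U_1\ge0)=o(t^{-\alpha})$. Thus $X$ is regularly varying with index $\alpha$.

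Consider an HAE with condition number at most $\kappa$. By Theorem 5, for $R=\exp(C\kappa^d)$ with $C$ large, some $x\in\mathcal M_R$ has reconstruction error greater than $\delta_0\|x\|$. The map $h\circ f-\mathrm{id}$ is $(\kappa+1)$-Lipschitz. Every $y$ within $\delta_0/(4(\kappa+1))$ of $x$ therefore has error greater than $\frac34\delta_0\|x\|\ge\frac12\delta_0\|y\|$.

The preimage of this neighbourhood under $\Phi$ contains a half-ball of radius $c/\kappa$ in the support of $U$. On it the density is at least $cR^{-m-\alpha-1}$. Hence

$$p_{\delta_0/2}(\kappa)\ge c\,\kappa^{-m}R^{-m-\alpha-1}\ge\exp(-C\kappa^d).\qquad\square$$

*Proof of Corollary 8.* By the characterisation quoted in §5, $f(10x)=10f(x)$ whenever $\|x\|>u$. Let $q$ be the largest power of two with $7C_1q^d\le\lg R$. For large $R$ we have $10^{i_q}>u$, so Lemma B.3 applies and gives $\kappa(f,h)\ge c_1q\ge c(\lg R)^{1/d}$. □
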